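\documentclass[letterpaper,10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\mach}{\mathbf{u}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\slow}{2^{\mathcal{O}(\sqrt{\log n})}}

\title{Curbing the Cost of de Casteljau's Algorithm:\\
Subdivision with \(n^{1+o(1)}\) Convex Combinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The de Casteljau algorithm subdivides a degree \(n\) polynomial in
Bernstein form with \(n(n+1)/2\) convex combinations. It owes its
componentwise error bound to the fact that none of its weights is negative, a
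property that the known fast subdivision methods give up. We prove that exact
subdivision needs only \(n\,\slow\) convex combinations of pairs of points.
The weights are prepared in advance, independently of the control points, and
the points combined need not be neighbors. The same count suffices to evaluate
at \(n\) prescribed parameters \(s\), provided the ratios \(s/(1-s)\) occupy
\(\slow\) binades, as they do on a uniform grid. Barring underflow and
overflow, both schemes satisfy an error bound of de Casteljau's type. If each
entry of the subdivision matrix may carry a relative error \(\varepsilon\),
then \(\bigO{n\log^2 n\log(n/\varepsilon)}\) operations with non-negative
weights are enough. All of these results are asymptotic in \(n\).
\end{abstract}

\tableofcontents

\section{Introduction}

Much of computer aided geometric design rests on one triangular table. Given
\(p(s)=\sum_j b_jB_{j,n}(s)\) and \(s\in(0,1)\), the de Casteljau algorithm
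fills the table with \(n(n+1)/2\) convex combinations. Its apex is \(p(s)\),
and its two sides are the control points of \(p\) on \([0,s]\) and on
\([s,1]\). Since the weights are non-negative, the computed value satisfies
(\cite{MP99,Her18})
\begin{equation}\label{eq:classical}
\left|p(s)-\mathtt{DeCasteljau}(p,s)\right|\le\gamma_{3n}\,\widetilde p(s),
\qquad \widetilde p(s)=\sum_{j=0}^n|b_j|B_{j,n}(s),
\end{equation}
where \(\gamma_{3n}\approx3n\mach\) and \(\mach\) is the unit round-off. Every
other entry of the table satisfies a bound of the same kind.

Hermes (\cite{Her18}) studied the geometric coefficients
\(b_j=b_0(-2^t)^j\), for which the table collapses to a single column and the
error falls far below \eqref{eq:classical}. He showed that this accounts for
an advantage reported in \cite{DP15} for de Casteljau's algorithm over the
linear time VS algorithm (\cite{SV86}), and so called into question what the
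quadratic cost buys. For a single value \(p(s)\), linear cost is compatible
with a bound like \eqref{eq:classical}, and even with using only convex
combinations (\cite{WC20}). But those methods still take quadratic time to
produce the sides of the table, or to evaluate at \(n\) points.

The fast Fourier transform (FFT) does produce the sides quickly
(\cite{ASU75,PD17,WC25}), at the price of weights of both signs. Hermes'
family shows what is at stake. For \(p(s)=(1-5s)^n\) we have \(b_j=(-4)^j\),
so that
\begin{equation}
\max_j|b_j|=4^n\qquad\text{while}\qquad\widetilde p(1/5)=(8/5)^n.
\end{equation}
Even a perfect normwise bound \(\mach\max_j|b_j|\) is exponentially weaker
than \eqref{eq:classical} near the root.

One might expect non-negative weights to force quadratic cost, as they do for
the convolution of two variable sequences (\cite{Sch76}). We show that they do
not. With weights prepared in advance:
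\begin{enumerate}
\item Subdivision can be carried out \textbf{exactly} with
  \(n\,\slow=n^{1+o(1)}\) convex combinations of pairs of points
  (Theorem~\ref{thm:exact}). There are \(2n-1\) new control points, so the
  exponent \(1\) is optimal.
\item The values at \(q\) parameters can be found exactly with
  \((q+\beta n)\,\slow\) convex combinations, where \(\beta\) is the number of
  binades \([2^e,2^{e+1})\) that contain one of the ratios \(s/(1-s)\)
  (Theorem~\ref{thm:many}).
\item In the absence of underflow and overflow, both schemes satisfy
  \eqref{eq:classical} with \(3n\) replaced by \(n^{o(1)}\). A simpler
  subdivision scheme, exact only to working precision, uses
  \(\bigO{n\log^2n\log(n/\mach)}\) operations and replaces \(3n\) by
  \(\bigO{\log^2n}\) (Corollary~\ref{cor:round}).
\end{enumerate}
To our knowledge, no subquadratic method based on convex combinations was
known for either task.

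Section~\ref{sec:notation} defines the model of computation and collects the
tools we borrow. Section~\ref{sec:cost} constructs the schemes.
Section~\ref{sec:implications} derives the error bounds, treats degree
elevation and simplices, and compares the results with earlier fast methods.

\section{Basic notation and results}\label{sec:notation}

Throughout, \(n\ge2\), \(\log\) is taken to base \(2\), and implied constants
are absolute unless stated otherwise. The lemmas of this section are standard
or are adaptations of known arguments. They are proved in
Appendix~\ref{sec:details}.

\subsection{Schemes and Forward Error Analysis}

A \textit{scheme} is a sequence of \textit{steps}. Each step forms
\(\alpha x+\alpha'x'\), where \(x,x'\) are inputs or results of earlier steps
and \(\alpha,\alpha'\) are real constants. Some of the values are designated
as outputs, so a scheme computes the product of a fixed matrix with the vector
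of inputs. The \textit{size} is the number of steps, and the \textit{depth} is
the largest number of steps on a path from an input to an output. The work of
preparing the constants is not counted.

A scheme is \textit{positive} if none of its constants is negative. The
\textit{majorant} of a scheme is the matrix computed when every constant is
replaced by its absolute value.

We combine schemes in the obvious ways. In a product of matrices, sizes and
depths add and majorants multiply. A sum of \(\nu\) matrices costs at most one
more step per output of each summand, and \(\lceil\log\nu\rceil\) more depth.
\textit{Scaling} a matrix means multiplying its rows and columns by positive
numbers, at one step per row and column. Deleting rows or columns is free. All
of these operations preserve positivity.

\begin{lemma}\label{lem:convex}
If a positive scheme computes a matrix whose rows sum to \(1\), then the same
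matrix has a scheme of no greater size and depth in which every step is a
convex combination.
\end{lemma}

For round-off we use the standard model (\cite{Hig02}), which excludes
underflow and overflow. Each operation commits a relative error of at most
\(\mach\). A product of \(k\) such error factors is written \(1+\theta_k\),
and \(|\theta_k|\le\gamma_k=k\mach/(1-k\mach)\). Whenever \(\gamma_k\) appears
we assume \(k\mach<1\).

\begin{lemma}\label{lem:round}
Let a positive scheme of depth \(D\) compute \(y=Ab\). If it is run in
floating point arithmetic on floating point inputs, with correctly rounded
constants, then the computed outputs satisfy
\(|\widehat y_k-y_k|\le\gamma_{3D}\sum_jA(k,j)|b_j|\).
\end{lemma}

\subsection{Bernstein Basis and Subdivision}

Let \(B_{j,k}(s)=\binom kj(1-s)^{k-j}s^j\), taken to be zero unless
\(0\le j\le k\). The control points of \(p\) on \([0,s]\) are
\begin{equation}
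c_k=\sum_{j=0}^kb_jB_{j,k}(s),\qquad k=0,\dots,n.
\end{equation}
Those on \([s,1]\) are obtained, in reverse order, by reversing \(b\) and
exchanging \(s\) with \(1-s\). For all integers \(k,j\) put
\begin{equation}
T(k,j)=\frac1{(k-j)!}\quad\text{if }k\ge j,\qquad T(k,j)=0\quad\text{if }k<j.
\end{equation}
We write \(T[Y,X]\) for the submatrix with rows \(Y\) and columns \(X\), and
\(T_n\) for the case \(X=Y=\{0,\dots,n\}\). With \(\sigma=s/(1-s)\), as in the
VS algorithm,
\begin{equation}\label{eq:scaling}
B_{j,k}(s)=(1-s)^k\binom kj\sigma^j,\qquad\binom kj=k!\,T(k,j)\,\frac1{j!}.
\end{equation}
So the Pascal matrix and every subdivision matrix are scalings of \(T_n\).
Transposition only reverses the order of the indices, because
\begin{equation}\label{eq:transpose}
T(k,j)=T(-j,-k).
\end{equation}

\subsection{Schemes with Signs}

We use the FFT only on very small correction terms, so crude bounds on
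majorants are enough.

\begin{lemma}\label{lem:fft}
Let \(E\) have at most \(m\) rows and at most \(m\) columns, indexed from
\(0\), and entries of modulus at most \(\eta\). Suppose that the matrix
\(\left(E(k,j)-E(k-1,j-1)\right)_{k,j\ge1}\) has rank at most \(2\). Then
\(E\) has a scheme of size \(\bigO{m\log2m}\) and depth \(\bigO{\log2m}\)
whose majorant has entries at most \((2m)^{\bigO1}\eta\).
\end{lemma}

\begin{lemma}\label{lem:tree}
There is an absolute integer \(C_0\ge1\) with the following property.
Evaluating a polynomial with \(m\) monomial coefficients at \(m\) or fewer
fixed points of \([0,1]\) has a scheme of size \(\bigO{m\log^22m}\) and depth
\(\bigO{\log^22m}\) whose majorant has entries at most \(\exp(C_0m)\).
\end{lemma}

A small scheme with signs can be absorbed into a positive matrix of rank one.
This idea is due to Hrube\v s (\cite{Hru20}). We need the following linear and
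quantitative form of it.

\begin{lemma}\label{lem:absorb}
Let \(f\in\mathbf R^{\nu'}\) and \(g\in\mathbf R^{\nu}\) have positive
entries. Let \(E\) have a scheme of size \(S\) and depth \(D\) whose majorant
is at most \(f_kg_j/\nu\) in each position \((k,j)\). Then
\(fg^{\mathsf T}+E\) has a \textbf{positive} scheme of size
\(2S+\bigO{\nu+\nu'}\) and depth \(D+\bigO{\log2\nu}\).
\end{lemma}

\section{Improved Cost}\label{sec:cost}

Away from its diagonal, \(T\) very nearly factors through a coarser grid, with
non-negative factors. We first use this to build an approximate scheme. We
then make the factorization exact, by setting aside a few points of the coarse
grid and letting their rank one contributions absorb the error.

\subsection{Blocks and Sampling}

The \textit{differences} of \(T[Y,X]\) are the numbers \(k-j\) with
\(k\in Y\), \(j\in X\). For a real \(M\ge1\) and an integer \(d\ge1\), an
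\textit{\((M,d)\)-block} is a matrix \(T[Y,X]\) with \(X,Y\subset d\Z\) whose
differences lie in \([M,2M]\) and do not exceed \(n\). It has at most
\(M/d+1\) rows and columns. By \eqref{eq:transpose}, its transpose is also an
\((M,d)\)-block.

\begin{lemma}\label{lem:blocks}
\begin{enumerate}
\item[(a)] Let \(X,Y\subset d\Z\) and \(a\ge1\). If the differences of
  \(T[Y,X]\) lie in \([a,16a]\) and do not exceed \(n\), then it can be
  partitioned into \(\bigO1\) pieces, each an \((M,d)\)-block with \(M\) equal
  to one of the differences.
\item[(b)] The entries of \(T_n\) with \(k-j\ge2\) can be partitioned into
  \((M,1)\)-blocks whose parameters \(M\) sum to \(\bigO{n\log n}\).
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), cut \(X\) and \(Y\) into \(\bigO1\) sets of diameter at most \(a/2\).
If \(M\) is the least difference in one of the resulting rectangles, the
greatest is at most \(M+a\le2M\).

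For (b), assign \((k,j)\) to the largest \(l\ge0\) for which
\(\lfloor k/2^l\rfloor-\lfloor j/2^l\rfloor\ge2\). This quantity is then \(2\)
or \(3\). The entries assigned to \(l\) form \(\bigO{n/2^l}\) rectangles, with
differences in \([2^l,4\cdot2^l]\). Apply (a) to each and sum over
\(l\le\log n\).
\end{proof}

For \(0<\tau\le1/2\) and an integer \(h\ge2\), define two scalings of \(T\):
\begin{equation}\label{eq:FG}
F(k,t)=(1-\tau)^{k-t}\,T(k,t),\qquad G(t,j)=h\,\tau^{t-j}\,T(t,j).
\end{equation}
For \(k\ge j\) they satisfy
\begin{equation}\label{eq:product}
F(k,t)\,G(t,j)=T(k,j)\cdot h\,B_{t-j,\,k-j}(\tau).
\end{equation}
Summing over all \(t\) gives \(h\,T(k,j)\). The next lemma says that summing
over every \(h\)th value of \(t\) in a short window gives nearly \(T(k,j)\),
with a small \textbf{relative} error.

\begin{lemma}\label{lem:sample}
Let \(m\ge1\), let \(I\) be an interval containing \([\tau m/2,3\tau m/2]\),
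and let \(a\in\Z\). Then
\begin{equation}\label{eq:sample}
\Bigg|\,h\sum_{i\in I,\ i\equiv a\ (\mathrm{mod}\ h)}B_{i,m}(\tau)-1\Bigg|
\le3h\exp\left(-\frac{\tau m}{3h^2}\right).
\end{equation}
Moreover, for \(0\le i\le m\),
\begin{equation}\label{eq:lower}
B_{i,m}(\tau)\ge\frac1{m+1}\exp\left(-\frac{2(i-\tau m)^2}{\tau m}\right).
\end{equation}
\end{lemma}

\begin{proof}
Let \(\omega=\exp(2\pi\sqrt{-1}/h)\). Without the restriction \(i\in I\), the
binomial theorem gives
\begin{equation}
h\sum_{i\equiv a}B_{i,m}(\tau)
=1+\sum_{l=1}^{h-1}\omega^{-al}\left(1-\tau+\tau\omega^l\right)^m.
\end{equation}
Here
\(|1-\tau+\tau\omega^l|^2=1-4\tau(1-\tau)\sin^2(\pi l/h)\le1-8\tau/h^2\), so
the last sum has modulus at most \(h\exp(-4\tau m/h^2)\). By Chernoff's
inequality (\cite{MU05}, Corollary 4.6), a binomial variable with mean
\(\tau m\) deviates from its mean by \(\tau m/2\) or more with probability at
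most \(2\exp(-\tau m/12)\). Restricting to \(I\) therefore removes at most
\(2h\exp(-\tau m/12)\). Since \(3h^2\ge12\), \eqref{eq:sample} follows.

Among the \(m+1\) Bernstein polynomials of degree \(m\), the largest at the
point \(i/m\) is \(B_{i,m}\). Hence \(B_{i,m}(i/m)\ge1/(m+1)\). Using
\(\ln x\le x-1\) and the convention \(0\ln0=0\),
\begin{equation}
\ln\frac{B_{i,m}(i/m)}{B_{i,m}(\tau)}
=i\ln\frac i{\tau m}+(m-i)\ln\frac{m-i}{(1-\tau)m}
\le\frac{(i-\tau m)^2}{\tau(1-\tau)m},
\end{equation}
which gives \eqref{eq:lower}.
\end{proof}

Doubling the grid spacing repeatedly already gives a fast approximate scheme.

\begin{theorem}\label{thm:approx}
For \(0<\varepsilon<1\) there is a positive scheme of size
\(\bigO{n\log^2n\log(n/\varepsilon)}\) and depth \(\bigO{\log^2n}\) whose
matrix \(A\) satisfies \(|A(k,j)-T(k,j)|\le\varepsilon\,T(k,j)\) for
\(0\le j,k\le n\). By \eqref{eq:scaling}, the same holds with any subdivision
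matrix in place of \(T_n\).
\end{theorem}

\begin{proof}
Let \(\Lambda=C\log(n/\varepsilon)\) with \(C\) a large constant. By
Lemma~\ref{lem:blocks}(b) it is enough to approximate an \((M,1)\)-block in
size \(\bigO{\Lambda M\log n}\) and depth \(\bigO{\log^2n}\).

Let \(h=2,4,\dots,H\) run through the powers of two with
\(\Lambda h^2\le M/16\), and put \(H=1\) if there are none. For each \(h\) we
coarsen first the columns and then the rows. Suppose that the current matrix
is \(T[Y,X]\), with \(X\subset(h/2)\Z\) and differences in \([M/2,2M]\). Take
\(\tau=\Lambda h^2/M\) in \eqref{eq:FG}. Keep the entries \(G(t,j)\) with
\begin{equation}
j\in X,\qquad t\in h\Z,\qquad\tau M/4\le t-j\le3\tau M,
\end{equation}
and set the others to zero. Call the result \(G'\), and let \(Z\) be its set
of non-zero rows. By \eqref{eq:product} and \eqref{eq:sample}, the product
\(F[Y,Z]\,G'\) agrees with \(T[Y,X]\) to a relative error of at most
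\(3n\exp(-\Lambda/6)\) in each entry.

The matrix \(G'\) has \(\bigO{M/h}\) columns with \(\bigO{\Lambda h}\)
non-zero entries each. We apply it directly, in size \(\bigO{\Lambda M}\) and
depth \(\bigO{\log n}\). The other factor is a scaling of \(T[Y,Z]\), which
becomes the current matrix. Rows are coarsened in the same way, using
\eqref{eq:transpose}.

Each move lowers the least difference by at most \(3\Lambda h^2\) and does not
raise the greatest. The total loss is at most \(8\Lambda H^2\le M/2\), so the
differences do stay in \([M/2,2M]\). The final matrix has rows and columns in
\(H\Z\), hence \(\bigO{M^2/H^2}=\bigO{\Lambda M}\) entries, and we apply it
directly. There are at most \(2\log n\) moves. All factors are non-negative,
so the entrywise error factors multiply, and the total relative error is at
most \(\varepsilon\) when \(C\) is large.
\end{proof}

\subsection{Exact Subdivision}

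From now on let
\begin{equation}\label{eq:K}
K=\left\lceil K_0\,2^{\sqrt{\log n}}\right\rceil,
\end{equation}
where \(K_0\ge16\) is a sufficiently large absolute constant. Note that
\(K\ge(K_0/2)\log n\). We will coarsen the grid by a factor \(K\) at a time,
using much wider windows than before. This makes the sampling error small
enough to be absorbed, and it makes the window matrices smaller instances of
the original problem.

\begin{lemma}\label{lem:main}
Let \(T[Y,X]\) be an \((M,d)\)-block with \(M/d^2\ge K^4\). Then
\begin{equation}\label{eq:split}
T[Y,X]=UV+R,
\end{equation}
where
\begin{enumerate}
\item[(i)] \(U\) is a scaling of a matrix \(T[Y,Z]\) with \(Z\subset Kd\Z\),
  whose differences lie in \([M/2,2M]\) and do not exceed \(n\);
\item[(ii)] \(V\) is a sum of \(\bigO K\) matrices, each of which is a scaling
  of some \(T[Z',X']\) padded with zeros, with \(X',Z'\subset d\Z\) and
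  differences in \([M/(4K),4M/K]\);
\item[(iii)] \(R\) and \(R^{\mathsf T}\) have positive schemes of size
  \(\bigO{K^4M\log n}\) and depth \(\bigO{\log n}\).
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that \(X\) and \(Y\) are arithmetic progressions of step \(d\),
by filling any gaps now and deleting the added rows and columns at the end.
Put
\begin{equation}
\tau=\frac1K,\qquad h=Kd,\qquad L=\frac M{K^3d^2}\ge K,\qquad
W=h\left\lceil\frac LK\right\rceil,
\end{equation}
and define \(F,G\) by \eqref{eq:FG}. Then \(Ld\le W\le2Ld\), and so
\begin{equation}\label{eq:W}
h\le W\le\tau M,\qquad\frac MW\le K^3d,\qquad\frac{W^2}M\le\frac{4L}{K^3}.
\end{equation}

\textit{Step 1: the splitting.} Cut \(X\) into \(\bigO K\) progressions
\(X_i\) of step \(d\) and diameter at most \(\tau M/4\). Let \(x_i=\min X_i\)
and
\begin{equation}
Z_i=h\Z\cap\left[x_i+\tau M/2,\ x_i+4\tau M\right].
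\end{equation}
For \(j\in X_i\), \(t\in Z_i\) and \(k\in Y\) we have
\begin{equation}\label{eq:ranges}
\tau M/4\le t-j\le4\tau M,\qquad M/2\le k-t\le k-x_i.
\end{equation}
Define \(E_i\) on \(Y\times X_i\) by
\begin{equation}\label{eq:E}
T(k,j)=\sum_{t\in Z_i}F(k,t)G(t,j)+E_i(k,j).
\end{equation}
For fixed \(j\), the number \(t-j\) runs over a residue class modulo \(h\) in
an interval containing \([\tau M/2,3\tau M]\). Since \(M\le k-j\le2M\),
\eqref{eq:product} and \eqref{eq:sample} give
\begin{equation}\label{eq:small}
|E_i(k,j)|\le3n\exp(-L/3)\,T(k,j).
\end{equation}

Call the points of \(Z_i\cap W\Z\) the \textit{hubs} of \(X_i\). Let
\(Z=\bigcup_iZ_i\) and \(U=F[Y,Z]\), and let \(V\) be the sum of the padded
matrices \(G[Z_i\setminus W\Z,X_i]\). Then (i) and (ii) follow from
\eqref{eq:ranges}. Equation \eqref{eq:split} holds with
\begin{equation}\label{eq:R}
R(k,j)=\sum_{t\in Z_i\cap W\Z}F(k,t)G(t,j)+E_i(k,j),\qquad j\in X_i.
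\end{equation}
By \eqref{eq:ranges}, each hub contributes a rank one matrix with positive
entries on \(Y\times X_i\). It remains to prove (iii). We work with one \(i\)
at a time.

\textit{Step 2: every tile has a hub that is large on it.} Partition
\(Y\times X_i\) into \textit{tiles} by cutting both coordinates into intervals
\([aW,(a+1)W)\). By \eqref{eq:W} there are
\(\bigO{\tau M^2/W^2}=\bigO{K^5d^2}\) tiles and
\(\bigO{\tau M/W}=\bigO{K^2d}\) hubs.

Choose a point \((k_0,j_0)\) in a tile, and assign to the tile a multiple
\(t\) of \(W\) nearest to \((1-\tau)j_0+\tau k_0\). The latter number lies in
\([x_i+\tau M,\,x_i+9\tau M/4]\) and \(W\le\tau M\), so \(t\) is a hub. For
every \((k,j)\) in the tile, \(|t-j-\tau(k-j)|\le2W\). Hence
\eqref{eq:product}, \eqref{eq:lower} and \eqref{eq:W} give
\begin{equation}\label{eq:hub}
F(k,t)G(t,j)\ge\frac{T(k,j)}{n+1}\exp\left(-\frac{8KW^2}M\right)
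\ge\frac{T(k,j)}{n+1}\exp\left(-\frac{32L}{K^2}\right).
\end{equation}

\textit{Step 3: a scheme with signs for the error on a tile.} Let
\(m_0=k_0-j_0\). We compare \(1/m!\) with the geometric sequence
\(\lambda(m)=m_0^{\,m_0-m}/m_0!\). If \(m=k-j\) with \((k,j)\) in the tile,
then \(m!\,\lambda(m)\) is a product of \(|m-m_0|\le2W\) factors, each in
\([1,1+2W/M]\). Therefore
\begin{equation}\label{eq:geometric}
T(k,j)\le\lambda(k-j)\le\exp\left(16L/K^3\right)T(k,j).
\end{equation}
Dividing \(E_i(k,j)\) by \(\lambda(k-j)\) is a scaling. By \eqref{eq:small}
and \eqref{eq:geometric}, the scaled entries have modulus at most
\(3n\exp(-L/3)\).

Each of \(T,F,G\) is unchanged when both of its arguments are shifted by
\(h\). So if \(t^-=\min Z_i\) and \(t^+=h+\max Z_i\), the sums in \eqref{eq:E}
telescope:
\begin{equation}
E_i(k,j)-E_i(k-h,j-h)=F(k,t^+)G(t^+,j)-F(k,t^-)G(t^-,j).
\end{equation}
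The right side has rank at most \(2\). The scaling by \(\lambda(k-j)\) is also
unchanged by the shift, and it preserves rank. Split the tile into at most
\(K^2\) submatrices according to the residues of \(k\) and \(j\) modulo \(h\).
Each has at most \(W/h\le2L/K\) rows and columns, and after scaling it
satisfies the hypotheses of Lemma~\ref{lem:fft}.

Undoing the scaling, we obtain a scheme for \(E_i\) on the tile, of size
\(\bigO{KL\log n}\) and depth \(\bigO{\log n}\). By \eqref{eq:geometric} and
\eqref{eq:hub}, its majorant at \((k,j)\) is at most
\begin{align}
n^{\bigO1}\exp(-L/3)\,\lambda(k-j)
&\le n^{\bigO1}\exp\left(-\frac L3+\frac{16L}{K^3}+\frac{32L}{K^2}\right)
  F(k,t)G(t,j)\\
&\le n^{\bigO1}\exp(-L/6)\,F(k,t)G(t,j),
\end{align}
where we used \(K\ge16\). The exponent of \(n\) does not depend on \(K_0\),
and \(L\ge(K_0/2)\log n\). For \(K_0\) large the majorant is therefore at most
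\(F(k,t)G(t,j)/(n+1)\).

\textit{Step 4: absorption.} For each hub \(t\), add together the schemes of
the tiles assigned to it. The tiles are disjoint, so the majorant of this sum
is at most \(F(k,t)G(t,j)/|X_i|\) on all of \(Y\times X_i\). Apply
Lemma~\ref{lem:absorb} with \(f_k=F(k,t)\) and \(g_j=G(t,j)\), and then add
the results over all hubs. This is a positive scheme for \eqref{eq:R}. Its
depth is \(\bigO{\log n}\) and its size is
\begin{equation}
\bigO{K^5d^2\cdot KL\log n}+\bigO{K^2d\cdot M/d}=\bigO{K^3M\log n}.
\end{equation}
Summing over \(i\) proves (iii) for \(R\).

For \(R^{\mathsf T}\) we use the same tiles and hubs. The hypotheses of
Lemma~\ref{lem:fft} are unchanged by transposition, and \(|Y|\le n+1\), so
Steps 3 and 4 apply as they stand.
\end{proof}

The quantity \(M/d^2\) measures how much a block costs, per unit of \(M\),
when it is applied directly. Two uses of Lemma~\ref{lem:main} divide this
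quantity by \(K/8\), while multiplying the sum of the parameters \(M\) only by
a constant.

\begin{theorem}\label{thm:exact}
The matrix \(T_n\) has a positive scheme of size \(n\,\slow\) and depth
\(\slow\). Consequently, for every \(s\in(0,1)\), the control points of a
degree \(n\) polynomial on \([0,s]\) and on \([s,1]\) can be obtained exactly
from \(b_0,\dots,b_n\) by \(n\,\slow\) convex combinations of pairs of points,
in depth \(\slow\). The weights depend only on \(n\) and \(s\).
\end{theorem}

\begin{proof}
We construct bounds \(S(v)\) and \(D(v)\) such that every \((M,d)\)-block with
\(M/d^2\le v\) has a positive scheme of size at most \(S(v)M\) and depth at
most \(D(v)\). A block with \(M/d^2\le2K^4\) has \(\bigO{K^4M}\) entries, and
we apply it directly, in depth \(\bigO{\log n}\).

For any other block, use \eqref{eq:split}. By Lemma~\ref{lem:blocks}(a), \(U\)
consists of \(\bigO1\) scaled \((M_1,d)\)-blocks with \(M/2\le M_1\le2M\) and
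with columns in \(Kd\Z\). Each has \(M_1/d^2\ge K^4\). Applying
Lemma~\ref{lem:main} to its transpose writes it as
\begin{equation}
V_1^{\mathsf T}U_1^{\mathsf T}+R_1^{\mathsf T},
\end{equation}
where now both the rows and the columns of \(U_1\) lie in \(Kd\Z\). Using
Lemma~\ref{lem:blocks}(a) again, we are left with the following matrices, up
to scaling:
\begin{enumerate}
\item from the \(U_1^{\mathsf T}\), a total of \(\bigO1\) blocks with
  parameters \((M_2,Kd)\), where \(M_2\le4M\);
\item from \(V\) and the \(V_1^{\mathsf T}\), a total of \(\bigO K\) blocks
  with parameters \((M_3,d)\), where \(M_3\le8M/K\);
\item \(\bigO1\) remainders, which are covered by Lemma~\ref{lem:main}(iii).
\end{enumerate}
Both \(M_2/(Kd)^2\) and \(M_3/d^2\) are at most \(8v/K\), and all the
parameters \(M_2,M_3\) sum to \(\bigO M\). Scaling and adding the pieces takes
\(\bigO M\) steps. A path from an input to an output passes through at most
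three of the new blocks. For an absolute constant \(C\) we may thus take
\begin{equation}
S(v)=C\,S(8v/K)+\bigO{K^4\log n},\qquad D(v)=3D(8v/K)+\bigO{\log n}.
\end{equation}
Since \(K/8\ge2^{\sqrt{\log n}}\), the recursion started at \(v=n\) stops
within \(\lceil\sqrt{\log n}\,\rceil\) levels. Hence \(S(n)\) and \(D(n)\) are
both \(\slow\).

By Lemma~\ref{lem:blocks}(b), \(T_n\) is the sum of its first two diagonals
and of blocks whose schemes have total size \(\bigO{S(n)\,n\log n}\). This
proves the first claim. The second follows from \eqref{eq:scaling} and
Lemma~\ref{lem:convex}, since \(\sum_jB_{j,k}(s)=1\).
\end{proof}

The scheme for \(T_n\) depends on \(n\) alone. The proof of
Lemma~\ref{lem:convex} finds the convex weights for a given \(s\) by running
the scaled scheme once on \(b=(1,\dots,1)\). So changing \(s\) costs only
\(n\,\slow\) arithmetic operations.

\subsection{Evaluation at Many Points}

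The matrix of the \textit{Taylor shift} from \(\sum_jx_j(1+w)^j\) to
\(\sum_iy_iw^i\) is the transposed Pascal matrix. By \eqref{eq:scaling} and
\eqref{eq:transpose}, Theorem~\ref{thm:exact} gives it a positive scheme too.
To evaluate at a cluster of nearby points, we expand about a point just to the
left of the cluster. The head of the expansion is a smaller evaluation
problem, and the tail can be absorbed into the constant term.

\begin{theorem}\label{thm:many}
Let \(s_1,\dots,s_q\in(0,1)\), and let \(\beta\) be the number of distinct
integers among the \(\lfloor\log(s_i/(1-s_i))\rfloor\). Then
\(p(s_1),\dots,p(s_q)\) can be obtained exactly from \(b_0,\dots,b_n\) by
\((q+\beta n)\,\slow\) convex combinations of pairs of points, in depth
\(\slow\). The weights depend only on \(n\) and the \(s_i\).
\end{theorem}

\begin{proof}
We have \(p(s)=(1-s)^n\sum_j\binom njb_j\sigma^j\). Divide the parameters into
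at most \(\beta+q/(n+1)\) groups of at most \(n+1\) each, so that within a
group \(\sigma=2^ez\) with a common integer \(e\) and \(z\in[1,2]\). After
scaling, and by Lemma~\ref{lem:convex}, it is enough to prove the following
for \(N\le n+1\): evaluating \(\sum_{j<N}x_jz^j\) at \(N\) or fewer fixed
points of \([1,2]\) has a positive scheme of size \(N\,\slow\) and depth
\(\slow\).

If \(N<K^2\), apply the matrix directly. Otherwise put
\begin{equation}
\mu=\lceil N/K\rceil,\qquad N'=(C_0+12)\mu,\qquad\rho=4/K,
\end{equation}
with \(C_0\) from Lemma~\ref{lem:tree}. For \(K_0\) large,
\(N'\le N/2^{\sqrt{\log n}}\) and \(\exp(-\mu)\le1/(2N)\). Divide the points
into at most \(2K\) clusters, each having at most \(\mu\) points and lying in
an interval \([a,a+1/K]\subset[1,2]\).

Fix a cluster, let \(c=a-1/K\ge1/2\), and write \(z=c(1+w)\). Then
\(w\in[w_0,2w_0]\) with \(w_0=1/(cK)\), so \(0<w\le\rho\). One Taylor shift
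computes the numbers \(y_i=\sum_j\binom jic^jx_j\) by a positive scheme, and
\begin{equation}\label{eq:headtail}
\sum_{j<N}x_jz^j=\Bigg[\frac{y_0}2+\sum_{0<i<N'}y_iw^i\Bigg]
+\Bigg[\frac12\sum_{j<N}c^jx_j+\sum_{i\ge N'}y_iw^i\Bigg].
\end{equation}
After \(y_i\) is scaled by \(w_0^i\), the first bracket is an instance of our
problem with \(N'\) in place of \(N\).

Write the last sum in \eqref{eq:headtail} as
\(\sum_{i\ge N'}(\rho^iy_i)\xi^i\), with \(\xi=w/\rho\in(0,1]\). Cut it into
at most \(K\) runs of \(\mu\) consecutive terms. Evaluate each run by
Lemma~\ref{lem:tree}, multiply by the appropriate power of \(\xi\), and add.
Together with the Taylor shift, this is a scheme in the inputs \(x_j\) of size
\(N\,\slow\) and depth \(\slow\). The entries in column \(j\) of its majorant
are at most
\begin{equation}
\exp(C_0\mu)\,c^j\sum_{i\ge N'}\binom ji\rho^i
\le\exp(C_0\mu-N')\,c^j\,(1+\mathrm e\rho)^j
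\le\exp(-\mu)\,c^j\le\frac{c^j}{2N},
\end{equation}
because \(\mathrm e\rho N\le11\mu\). Lemma~\ref{lem:absorb}, with \(f_k=1/2\)
and \(g_j=c^j\), now gives a positive scheme for the second bracket.

Let \(S(N)N\) and \(D(N)\) bound the size and depth of the whole construction.
Since \(2KN'\le4(C_0+12)N\), we may take
\begin{equation}
S(N)=4(C_0+12)\,S(N')+\slow,\qquad D(N)=D(N')+\slow.
\end{equation}
The recursion has \(\bigO{\sqrt{\log n}}\) levels, so both quantities are
\(\slow\).
\end{proof}

For the uniform grid \(s_i=i/(n+1)\), \(1\le i\le n\), we have
\(\beta\le2\log n+2\). The cost is then \(n^{o(1)}\) convex combinations per
point, against \(n(n+1)/2\) for the de Casteljau algorithm and a number of
order \(n\) for the method of \cite{WC20}.

\section{Implications}\label{sec:implications}

We return first to accuracy. Write
\(\widetilde c_k=\sum_j|b_j|B_{j,k}(s)\). The de Casteljau algorithm computes
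\(c_k\) with error at most \(\gamma_{3k}\widetilde c_k\).

\begin{corollary}\label{cor:round}
Assume floating point coefficients \(b_j\), correctly rounded constants, and
no underflow or overflow.
\begin{enumerate}
\item[(a)] With constants prepared for the given parameters, the schemes of
  Theorems~\ref{thm:exact} and~\ref{thm:many} satisfy
  \begin{equation}
  |\widehat c_k-c_k|\le\gamma_N\,\widetilde c_k,\qquad
  |\widehat p(s_i)-p(s_i)|\le\gamma_N\,\widetilde p(s_i),\qquad N=\slow.
  \end{equation}
  The scheme of Theorem~\ref{thm:approx} with \(\varepsilon=\mach\) satisfies
  the first bound with \(N=\bigO{\log^2n}\).
\item[(b)] If a floating point number \(s\in(0,1)\) is supplied only at run
  time, either subdivision scheme can be run with constants independent of
  \(s\) and \(\bigO n\) extra operations. The error is then at most
  \(\gamma_{N+4k}\,\widetilde c_k\).
\end{enumerate}
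The corresponding bounds hold for the control points on \([s,1]\).
\end{corollary}

\begin{proof}
Part (a) is Lemma~\ref{lem:round}, with one more factor \(1+\theta_1\) for the
approximate scheme. For (b), use the scheme for the Pascal matrix and carry
out the two scalings by \((1-s)^k\) and \(\sigma^j\) in \eqref{eq:scaling} at
run time. Rounding \(1-s\) and the quotient \(\sigma\) contributes at most
\(2k\) error factors to the term \((k,j)\). This remains true for \([s,1]\),
where the scalings are \(s^k\) and \(((1-s)/s)^j\). Forming the two powers and
multiplying by them contributes at most \(k+j\le2k\) more.
\end{proof}

So quadratic cost is not the price of a bound like \eqref{eq:classical}, nor
of staying inside the convex hull. The same is true of several other basic
operations on the Bernstein form.

\begin{corollary}\label{cor:other}
\begin{enumerate}
\item[(a)] Conversion from the monomial basis to the Bernstein basis of degree
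  \(n\) has a positive scheme of size \(n\,\slow\).
\item[(b)] Elevation from any lower degree to degree \(n\) takes \(n\,\slow\)
  convex combinations.
\item[(c)] For fixed \(\delta\), subdividing a degree \(n\) polynomial on a
  \(\delta\)-dimensional simplex at an interior point takes
  \(n^\delta\,\slow\) convex combinations. The implied constant may depend on
  \(\delta\).
\end{enumerate}
\end{corollary}

\begin{proof}
The matrix in (a) has entries \(\binom kj/\binom nj\), so it is a scaling of
\(T_n\).

In (b), raising the degree by \(\nu\) multiplies the generating polynomial of
the scaled Bernstein coefficients by \((1+z)^\nu\). For \(0<j<\nu\),
\begin{equation}\label{eq:elevate}
z^j(1+z)^\nu=z^\nu\sum_{i=1}^{\nu-1}\left[
\binom{\nu-1-i}{j-1}\left(1+\frac1z\right)^i
+\binom{\nu-1-i}{\nu-1-j}(1+z)^i\right].
\end{equation}
To see this, repeatedly replace \(z^a(1+z)^l\) by
\(z^a(1+z)^{l-1}+z^{a+1}(1+z)^{l-1}\), stopping when \(a+l=\nu\) or \(a=\nu\).
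The two binomial coefficients count the ways of stopping with \(l=i\). By
\eqref{eq:elevate}, a polynomial of degree less than \(\nu\) can be multiplied
by \((1+z)^\nu\) with two Pascal matrices, two Taylor shifts and
\(\bigO\nu\) further steps. Cut the input into \(\bigO{n/\nu}\) runs of length
\(\nu\), add the results, and use Lemma~\ref{lem:convex}.

In (c), a vertex can be brought to the interior point by \(\delta\) moves,
each along the current edge toward one of the other vertices. Such a move is a
univariate subdivision on every line of the control net parallel to that edge.
These lines contain \(\binom{n+\delta}\delta\) points in all. Repeat this for
each of the \(\delta+1\) vertices.
\end{proof}

The closest earlier work on subdivision uses the FFT on the data itself. The
convolution behind \eqref{eq:scaling} goes back to \cite{ASU75}, and Pascal
matrix methods were applied to B\'ezier curves in \cite{BS10}. Wo\'zny and
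Chudy (\cite{WC25}) subdivide in \(\bigO{n\log n}\) operations. They report
that a scaled version is accurate up to about \(n=50\), and they leave a
multiscale method for larger \(n\) to future research. Potter and Duraiswami
(\cite{PD17}) use \(\bigO{n\log^2n}\) operations and observe small normwise
errors. These methods need fewer operations than ours, but they are not
positive and they do not come with a componentwise bound.

For evaluation, Imbach and Moroz (\cite{IM23}) reach an error proportional to
the monomial analogue of \(\widetilde p\), in quasi-linear bit complexity and
with no restriction like our \(\beta\). Their algorithm is approximate, uses
signed multiprecision arithmetic, and adapts to the Newton polygon of the
coefficients. The scheme of Theorem~\ref{thm:many} is exact, uses only convex
combinations, and is the same for all coefficients.

Our results have definite limits. The constants hidden in
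Theorems~\ref{thm:exact} and~\ref{thm:many} are large, and we claim no
speed-up at the degrees used in design. The weights can be extremely small, so
the exclusion of underflow is a real assumption. The schemes combine points
that are not neighbors, so they are not corner cutting algorithms in the sense
of \cite{MP99}. We also do not claim that they keep the exceptional accuracy
found in \cite{Her18} for geometric coefficients. We do not know whether exact
subdivision is possible with \(n(\log n)^{\bigO1}\) convex combinations, or
whether the dependence on \(\beta\) can be removed.

\section{Acknowledgements}

The question comes from the closing discussion of \cite{Her18}. The device in
Lemma~\ref{lem:absorb} is that of Hrube\v s (\cite{Hru20}).
Lemma~\ref{lem:fft} rests on displacement rank (\cite{KKM79}) and
Lemma~\ref{lem:tree} on the remainder tree (\cite{BM74}). The partition in
Lemma~\ref{lem:blocks}(b) is the one used by the fast multipole method
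(\cite{GR87}). Approximating a smooth convolution on coarser grids is familiar
from \cite{Bur81,BL90}, and truncated Taylor expansions on clusters of points
are used in \cite{IM23}.

\appendix

\section{Proof Details}\label{sec:details}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
For each value \(x\) of the scheme, let \(w(x)\ge0\) be the number it equals
when all inputs are \(1\). By positivity, a value with \(w(x)=0\) is
identically zero and can be dropped. Replace every other value \(x\) by
\(x/w(x)\). A step \(y=\alpha x+\alpha'x'\) becomes
\begin{equation}
\frac y{w(y)}=\frac{\alpha w(x)}{w(y)}\cdot\frac x{w(x)}
+\frac{\alpha'w(x')}{w(y)}\cdot\frac{x'}{w(x')},
\end{equation}
which is a convex combination. Inputs and outputs have \(w=1\) and are
unchanged.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
In one step, each operand meets three roundings: of the constant, of the
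product and of the sum. So \(\widehat y_k\) is a sum over paths ending at
output \(k\), in which a path from input \(j\) contributes
\(b_j(1+\theta_{3D})\) times the product of the exact constants along it.
These products are non-negative, and for fixed \(j\) they sum to \(A(k,j)\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fft}]
By scaling we may take \(\eta=1\). Suppose first that \(E\) is Toeplitz. Embed
it, padding with zeros, in a circulant whose order is a power of two less than
\(4m\). Apply the circulant by an FFT, a diagonal multiplication and an
inverse FFT. Written in real and imaginary parts, this is a scheme of size
\(\bigO{m\log2m}\) and depth \(\bigO{\log2m}\). Its constants have modulus at
most \(1\), except in the diagonal layer, where they are \(\bigO m\). At most
\(2^{\text{depth}}\) paths end at any output, so the majorant is
\((2m)^{\bigO1}\).

In general, put \(\Delta(k,j)=E(k,j)-E(k-1,j-1)\) for \(k,j\ge0\), where
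anything with a negative index is zero. The first row and column add at most
\(2\) to the rank, so \(\Delta\) has rank at most \(4\) and entries of modulus
at most \(2\). Gaussian elimination with complete pivoting gives
\(\Delta(k,j)=\sum_{l=1}^4f_l(k)g_l(j)\) with \(|f_l|\le1\) and
\(|g_l|\le16\). Summing along diagonals,
\begin{equation}
E(k,j)=\sum_{l=1}^4\sum_{i=0}^{m-1}f_l(k-i)\,g_l(j-i).
\end{equation}
This is a sum of four products of two Toeplitz matrices with bounded entries,
and the first case applies to each factor.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
By adding zero coefficients and extra points, we may assume that \(m\) is a
power of two and that there are exactly \(m\) points \(\xi\). Place them at
the leaves of a balanced binary tree. Going down the tree, reduce the
polynomial modulo \(P(z)=\prod(z-\xi)\), the product being over the leaves
below the current node. The remainders at the leaves are the required values.

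One reduction divides a polynomial \(\sum_{i<2l}a_iz^i\) by a monic \(P\) of
degree \(l\). The quotient \(Q\) has coefficients
\(Q_i=\sum_{\nu\ge0}H_\nu a_{i+l+\nu}\), where \(H_\nu\) is the complete
homogeneous symmetric polynomial in the roots of \(P\). Only \(\nu<l\) occurs,
and \(0\le H_\nu\le\binom{l+\nu-1}\nu\le4^l\). The remainder is obtained by
subtracting \(PQ\), and the coefficients of \(P\) have modulus at most
\(2^l\).

Both products are Toeplitz. By Lemma~\ref{lem:fft}, the reduction has size
\(\bigO{l\log2l}\), depth \(\bigO{\log2l}\), and a majorant with row sums
\(\exp(\bigO l)\). Along a path from the root to a leaf, \(l\) takes the
values \(m/2,m/4,\dots,1\), so these bounds multiply to \(\exp(\bigO m)\).
Summing the sizes over the tree and the depths along a path gives the other
two claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
Let \(x_j\) be the inputs, and put \(\Sigma=\sum_jg_jx_j\). Give each value of
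the scheme a weight, by
\begin{equation}
w(x_j)=1/g_j,\qquad w(\alpha x+\alpha'x')=|\alpha|\,w(x)+|\alpha'|\,w(x').
\end{equation}
For each value \(x\), the new scheme computes the two values
\(x^\pm=w(x)\Sigma\pm x\).

For the inputs, \(x_j^+=\Sigma/g_j+x_j\) and
\(x_j^-=g_j^{-1}\sum_{l\ne j}g_lx_l\). All of the sums omitting one term can
be formed by additions alone, in size \(\bigO\nu\) and depth
\(\bigO{\log2\nu}\). To do so, first compute the sum inside each subtree of a
balanced binary tree. Then go down the tree, using the fact that the sum
outside a node is the sum outside its parent plus the sum inside its sibling.

For a step \(y=\alpha x+\alpha'x'\), let \(\epsilon,\epsilon'\) be the signs
of \(\alpha,\alpha'\), with either sign allowed for zero. Then
\begin{equation}
y^\pm=|\alpha|\,x^{\pm\epsilon}+|\alpha'|\,(x')^{\pm\epsilon'},
\end{equation}
which takes two positive steps.

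Finally, let \(y_k\) be output \(k\). Its weight is the sum over \(j\) of the
\((k,j)\) entry of the majorant divided by \(g_j\), so \(w(y_k)\le f_k\) by
hypothesis. Hence
\begin{equation}
f_k\Sigma+y_k=y_k^++\left(f_k-w(y_k)\right)\Sigma
\end{equation}
is one more positive step, and it is output \(k\) of \(fg^{\mathsf T}+E\).
\end{proof}

\end{document}
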